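# Exceptional slices of Gaussian random fields on the product of spheres

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $Z$ be an isotropic Gaussian random field on $\mathbb S^m\times\mathbb S^d$ with continuous sample paths. We ask whether the slices $Z(x,\cdot)$ of one realization all have the same regularity. Consider a function space given by a lower semicontinuous seminorm that is finite on smooth functions. We prove that it almost surely contains all slices or none, for every such field, if and only if it contains the Fourier algebra of $\mathbb S^d$. For the Sobolev space $H^s$ this means $s\le (d-1)/2$. For each strictly positive spectrum of the slices, we find the exact interval of Sobolev exponents that can occur. If the field has positive regularity in $x$, exceptional exponents disappear for $d\ge2$ but may persist for $d=1$. In that case, when the typical exponent is positive and finite, we determine the largest possible Hausdorff dimension of the set of smoother slices.

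**MSC2020 subject classifications:** Primary 60G60; secondary 60G15, 60G17, 43A85, 28A78.

**Keywords and phrases:** Exceptional times, Fourier algebra, Hausdorff dimension, marginal random field, nonseparable covariance, Sobolev regularity.

## 1. Introduction

This paper studies the functions obtained by freezing one variable of a Gaussian random field on a product of spheres.

Alegría et al. (2024) use such fields to model global and seasonal data, and they stress that regularity in space and in time can be very different. They also observe that freezing one variable gives an isotropic field on the other sphere. The law of this *slice* does not depend on where the variable is frozen, so it is natural to speak of the spatial regularity of the model. However, that law describes a realization only at almost every time. We ask the following question.

*Does a realization have the same spatial regularity at every time, and the same temporal regularity at every location?*

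Regularity on one sphere is treated by Lang and Schwab (2015), and on the sphere cross time by Clarke et al. (2018). On products of spheres, Alegría et al. (2024) give Hölder bounds for the increments, and the recent preprint arXiv:2612.27402 gives mixed Sobolev regularity of the sample paths. Such results bound the regularity of all slices from below when the field is smooth enough in the frozen variable. They do not cover general continuous fields, and they do not address slices that are smoother than expected.

Related questions have been studied in other settings. Aubry et al. (2013) describe almost every trace of a prevalent Besov function. Exceptional times are considered by Benjamini et al. (2003) for dynamical random sequences and by Khoshnevisan (2008) for the Brownian sheet. Esser et al. (2026) study Gaussian processes with random pointwise regularity. The closest result is the continuity criterion of Fernique (1990) for Gaussian functions with values in a Banach space, which can be used to pass from one slice in a space to all slices in that space. We know of no earlier description of the spaces for which this passage is always valid, or of the slices that occur when it fails.

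Our results concern centred, isotropic, sample continuous Gaussian fields on $\mathbb S^m\times\mathbb S^d$, with the first variable frozen.

(a) We characterize the *regularity spaces* (Definition 3.1) that always contain all slices or none. They are those containing the Fourier algebra (Theorem 3.2). For $L^p$ Sobolev spaces with $p\geq2$, this gives a sharp threshold, endpoint included (Corollary 3.4).

(b) We show that every function in the Fourier algebra is, for some field and up to a smooth function, the *difference* between an exceptional slice and a typical one (Theorem 3.3).

(c) Given a strictly positive spectrum for the slices, we compute the *exact range* of possible Sobolev exponents (Theorem 4.1). For Matérn spectra on $\mathbb S^2$ there are three regimes, separated by the smoothness values $1/2$ and $1$.

(d) Assuming positive regularity in the frozen variable, we show that all slices have the same exponent if $d\ge2$. If $d=1$ and the typical exponent is positive and finite, we obtain a *sharp dimension bound* for the smoother slices (Theorems 5.1 and 5.2).

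Several tools are borrowed. The sufficiency in (a) combines a symmetrization argument of Schechtman (2006), see also Liaw et al. (2017), with the comparison theorem of Talagrand (1987). The $L^p$ thresholds rest on the eigenfunction bounds of Sogge (1986). The lower bound in (d) uses the second moment method for random measures, as in Kahane (1985).

Section 2 introduces the fields and their slices. Section 3 contains (a) and (b), Section 4 contains (c), and Section 5 contains (d). Section 6 has some final remarks. The proofs are collected in the Appendix.

*Notation:* The letter $c$ stands for a positive constant whose value can change between formulas, and $f\sim g$ means $c^{-1}g\le f\le cg$. Spheres carry their uniform probability measures, and $|\cdot|$ is the Euclidean norm. Points $x_0\in\mathbb S^m$ and $y_0\in\mathbb S^d$ are fixed throughout.

## 2. Isotropic random fields and their slices

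Let $m,d\in\mathbb N$ and $\mathbb T^{m,d}:=\mathbb S^m\times\mathbb S^d$. Let $\mathcal H_\ell$ be the space of real spherical harmonics of degree $\ell$ on $\mathbb S^d$. Its dimension is $D_\ell\sim(\ell+1)^{d-1}$. We write $P_\ell$ for the orthogonal projection onto $\mathcal H_\ell$, and $\{S_{\ell,i}\}_i$ for an orthonormal basis. The addition formula reads
$$\sum_{i=1}^{D_\ell}S_{\ell,i}(y)S_{\ell,i}(y')=D_\ell\,G^d_\ell(\langle y,y'\rangle),\tag{2.1}$$
where $G_\ell^d$ is the Gegenbauer or Chebyshev polynomial normalized by $G^d_\ell(1)=1$.

Let $\mathcal G$ be the class of centred isotropic Gaussian fields on $\mathbb T^{m,d}$ with continuous sample paths. By Guella et al. (2016), their covariances have the form
$$\mathbb E\,Z(x,y)Z(x',y')=\sum_{k,\ell\ge0}b_{k,\ell}\,G^m_k(\langle x,x'\rangle)\,G^d_\ell(\langle y,y'\rangle),\tag{2.2}$$
with non-negative summable coefficients. The *marginal spectra* are $u_k:=\sum_\ell b_{k,\ell}$ and $v_\ell:=\sum_kb_{k,\ell}$. The *marginal exponents* are
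$$\alpha:=\sup\Big\{s\ge0:\sum_k(k+1)^{2s}u_k<\infty\Big\},\qquad \nu:=\sup\Big\{s\ge0:\sum_\ell(\ell+1)^{2s}v_\ell<\infty\Big\}.$$

We denote by $\mathcal G(v)$ the fields in $\mathcal G$ whose second marginal spectrum is $v$. We call $v$ *admissible* if $\mathcal G(v)\ne\emptyset$, that is, if $\sum_\ell v_\ell G_\ell^d$ is the covariance of a sample continuous Gaussian field on $\mathbb S^d$.

The *slices* of $Z$ are the functions $Z_x:=Z(x,\cdot)\in C(\mathbb S^d)$. For $f\in C(\mathbb S^d)$ we set
$$\|f\|_{H^s}^2:=\sum_\ell(\ell+1)^{2s}\|P_\ell f\|_2^2,\qquad \operatorname{reg}(f):=\sup\{s\ge0:\|f\|_{H^s}<\infty\}.$$
In particular, $\operatorname{reg}(f)=\infty$ exactly when $f\in C^\infty$.

**Remark 2.1.** Fix $x\in\mathbb S^m$.

(a) We have $\|P_\ell Z_x\|_2=\sqrt{v_\ell}\,\chi_\ell$, where the $D_\ell\chi_\ell^2$ are independent chi-squared variables with $D_\ell$ degrees of freedom. The Paley–Zygmund inequality gives $\mathbb P(\chi_\ell\ge1/2)\ge3/16$. Hence, for any $t_\ell\ge0$,
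$$\sum_\ell t_\ell=\infty\quad\Longrightarrow\quad\sum_\ell t_\ell\mathbf 1\{\chi_\ell\ge1/2\}=\infty\quad\text{a.s.}\tag{2.3}$$

(b) It follows that $\operatorname{reg}(Z_x)=\nu$ almost surely. By Fubini's theorem, the points $x$ where this fails form almost surely a null set. That set is our object of study.

## 3. Regularity of all slices

### 3.1. Function spaces

**Definition 3.1.** A *regularity space* is a set $X=\{f\in C(\mathbb S^d):\|f\|_X<\infty\}$, where $\|\cdot\|_X:C(\mathbb S^d)\to[0,\infty]$ is a seminorm that is lower semicontinuous under uniform convergence and finite on $C^\infty$. We say that $X$ is *rigid* for $Z\in\mathcal G$ if, almost surely, $\{x:Z_x\in X\}$ is either empty or all of $\mathbb S^m$.

Rotation invariance is not required. Examples include the Hölder spaces and the Sobolev spaces $H^{s,p}$, $s\ge0$, $2\le p\le\infty$, with norm $\|\Lambda^sf\|_p$, where $\Lambda:=(1-\Delta)^{1/2}$. These norms are lower semicontinuous because they are suprema of continuous linear functionals. Note that $H^{s,2}=H^s$.

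The *Fourier algebra* $A$ of $\mathbb S^d$ is defined by the norm
$$\|f\|_A:=\sum_\ell\sqrt{D_\ell}\,\|P_\ell f\|_2 .$$
It is the spherical version of the algebra of Eymard (1964). For $d=1$ it consists of the absolutely convergent Fourier series. By (2.1), $\|f\|_\infty\le\|f\|_A$.

For a strictly positive summable sequence $w$, let $A_w$ be the Hilbert space with norm
$$\|f\|_w^2:=\sum_\ell D_\ell\,\|P_\ell f\|_2^2/w_\ell .$$
The Cauchy–Schwarz inequality gives $A_w\subset A$. Conversely, each $f\in A$ lies in $A_w$ for $w_\ell=\sqrt{D_\ell}\|P_\ell f\|_2+2^{-\ell}$.

### 3.2. Characterization of rigid spaces

**Theorem 3.2.** *For a regularity space $X$, the following are equivalent.*

(i) *$A\subset X$.*

(ii) *$X$ is rigid for every $Z\in\mathcal G$.*

(iii) *Whenever $Z\in\mathcal G$ and $Z_{x_0}\in X$ almost surely, almost surely $Z_x\in X$ for all $x$.*

The necessity of (i) comes from a construction that realizes a whole Hilbert space of singularities in a single sample path.

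**Theorem 3.3.** *Let $v$ be admissible and $w$ summable, both strictly positive. There is $Z\in\mathcal G(v)$ such that, almost surely, for every $g\in A_w$ the set*
$$\{x\in\mathbb S^m:\ Z_x-Z_{x_0}-g\in C^\infty\}$$
*is dense in $\mathbb S^m$.*

For Sobolev spaces, condition (i) can be made explicit.

**Corollary 3.4.** *Let $s\ge0$ and $2\le p\le\infty$. The space $H^{s,p}$ is rigid for every $Z\in\mathcal G$ if and only if*
$$s\le\kappa(p):=\min\Big\{\frac{d-1}2\Big(\frac12+\frac1p\Big),\ \frac dp\Big\}.$$

**Remark 3.5.** (a) The threshold does not depend on $m$. On $\mathbb S^2$ we have $\kappa(2)=1/2$, and the formula changes at $\kappa(6)=1/3$.

(b) Since $\kappa(\infty)=0$, no Hölder space contains $A$. Thus a continuous field whose typical slice is $C^\infty$ can have slices outside any given Hölder space.

## 4. Slices with a prescribed spectrum

We now fix the law of the slices and let the joint spectrum vary. Define
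$$\Sigma_v(s):=\sum_{\ell\ge0}\min\Big\{(\ell+1)^{2s}v_\ell,\ \sqrt{D_\ell v_\ell}\Big\},\tag{4.1}$$
$$\nu_-:=\min\Big\{\nu,\frac{d-1}2\Big\},\qquad \nu_+:=\sup\{s\ge0:\Sigma_v(s)<\infty\}.$$
Then $\nu_-\le\nu\le\nu_+\le\infty$.

**Theorem 4.1.** *Let $v$ be admissible and strictly positive.*

(i) *Let $s\ge0$. If $\Sigma_v(s)=\infty$, every $Z\in\mathcal G(v)$ has almost surely no slice in $H^s$. If $\Sigma_v(s)<\infty$, there is $Z\in\mathcal G(v)$ for which $\{x:Z_x\in H^s\}$ is almost surely dense.*

(ii) *For every $Z\in\mathcal G(v)$, almost surely $\nu_-\le\operatorname{reg}(Z_x)\le\nu_+$ for all $x$.*

(iii) *There is $Z\in\mathcal G(v)$ such that, almost surely, $\{x:\operatorname{reg}(Z_x)=t\}$ is dense for every $t\in[\nu_-,\nu_+]$.*

(iv) *If $\nu<(d-1)/2$, then $\nu_-=\nu_+=\nu$. If $\sum_\ell\sqrt{D_\ell v_\ell}<\infty$, then $\nu_+=\infty$; if this series diverges, then $\nu_+\le d/2$.*

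The Whittle–Matérn field of smoothness $\nu$ on $\mathbb S^d$ has a spectrum of the following type.

**Corollary 4.2.** *Let $0<\nu<\infty$ and $v_\ell\sim(\ell+1)^{-1-2\nu}$. The range of possible exponents is*
$$[\nu_-,\nu_+]=\begin{cases}\{\nu\},&\nu\le\frac{d-1}2,\\[2pt] [\frac{d-1}2,\nu],&\frac{d-1}2<\nu\le\frac d2,\\[2pt] [\frac{d-1}2,\infty],&\nu>\frac d2.\end{cases}$$

On the globe, the two critical values are the smoothness $1/2$ of the exponential model and the smoothness $1$ of Whittle's model. Up to the first, the spatial exponent is the same at all times. Between the two, it can drop but cannot rise. Beyond the second, a field can be infinitely smooth in space at a dense set of times.

## 5. Fields with positive regularity in the frozen variable

In this section $\alpha>0$. This holds under either of the Hölder conditions in Theorem 4.2 of Alegría et al. (2024).

### 5.1. Slices on spheres of dimension at least two

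**Theorem 5.1.** *Let $Z\in\mathcal G$ have $\alpha>0$.*

(i) *For every $d\ge1$, almost surely $\operatorname{reg}(Z_x)\ge\nu$ for all $x$.*

(ii) *If $d\ge2$, then $H^{s,p}$ is rigid for $Z$ whenever $s\ge0$ and $2\le p<\infty$. In particular, almost surely $\operatorname{reg}(Z_x)=\nu$ for all $x$.*

Consequently, when $d\ge2$ and $\nu_-<\nu_+$, the fields in Theorem 4.1(iii) must have $\alpha=0$.

### 5.2. Slices on the circle

Let $d=1$, $0<\alpha\le\infty$ and $0<\nu<\infty$. Put $\beta:=\min(\alpha,1)$. For $s\in(\nu,\infty]$ define
$$E(s):=\{x\in\mathbb S^m:\operatorname{reg}(Z_x)\ge s\},\qquad \gamma(s):=\frac{2\beta(s-\nu)}{s-\nu+\beta\nu/\alpha},$$
with $\gamma(s):=2\beta$ if $s=\infty$ or $\alpha=\infty$.

**Theorem 5.2.** *Let $d=1$, $0<\alpha\le\infty$ and $0<\nu<\infty$.*

(i) *Let $Z\in\mathcal G$ have marginal exponents $\alpha,\nu$. Almost surely, for all $s\in(\nu,\infty]$, the set $E(s)$ is empty if $\gamma(s)>m$, and otherwise*
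$$\dim_HE(s)\le m-\gamma(s).$$

(ii) *There is $Z\in\mathcal G$ with these exponents such that, almost surely, for all $s\in(\nu,\infty]$ with $\gamma(s)\le m$, the set $E(s)$ is dense and has dimension $m-\gamma(s)$.*

(iii) *If in (i) we also have $v_\ell\sim(\ell+1)^{-1-2\nu}$, then almost surely $\operatorname{reg}(Z_x)=\nu$ for all $x$.*

**Remark 5.3.** (a) On $\mathbb T^{2,1}$ we always have $\gamma(\infty)\le m$. Take $\alpha=\infty$ and any $\nu\in(0,\infty)$. By Theorem 5.1(i), with the spheres exchanged, the field in (ii) is infinitely smooth in space at every time. Its time series has exponent $\nu$ at almost every location, and yet it is $C^\infty$ at a dense set of locations.

(b) On the torus $\mathbb T^{1,1}$, solving $\gamma(s)\le1$ shows that the largest possible exponent of a slice is
$$\infty\ \text{ if }\alpha\le\tfrac12,\qquad \frac{2\alpha\nu}{2\alpha-1}\ \text{ if }\tfrac12<\alpha\le1,\qquad \nu\Big(1+\frac1\alpha\Big)\ \text{ if }\alpha\ge1.$$

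(c) The spectrum $b_{k,\ell}=(\tau^2+k^2+\ell^2)^{-\delta}$, $\delta>1$, used in the simulations of Alegría et al. (2024), falls under (iii) with $\alpha=\nu=\delta-1$. The extremal fields in (ii) have lacunary spectra.

## 6. Final remarks

For a general continuous field, the law of one slice determines the regularity of all slices only in spaces that contain the Fourier algebra. For Sobolev exponents, positive regularity in the other variable removes this restriction when $d\ge2$, but not on the circle. The difference comes from the multiplicities $D_\ell$, which grow in the first case and stay bounded in the second.

Two problems remain open here. One is the range of exponents when both marginal spectra are prescribed. The other is the transition between Theorems 4.1 and 5.1 under logarithmic moduli of continuity in $x$.

## 7. Appendix

### 7.1. Background on Gaussian processes

We use the following standard results; see Ledoux and Talagrand (1991).

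**(G1) Concentration.** If $\xi$ is a standard Gaussian vector, $\Phi$ is $L$-Lipschitz and $\mathbb E\Phi(\xi)=0$, then $\mathbb Ee^{t\Phi(\xi)}\le e^{t^2L^2/2}$ for all real $t$.

**(G2) Dudley's bound.** A continuous centred Gaussian process $\eta$ on a compact metric space satisfies $\mathbb E\sup\eta\le c\int_0^\infty\sqrt{\log N(r)}\,dr$. Here $N(r)$ is the covering number for the metric $(\mathbb E|\eta_x-\eta_{x'}|^2)^{1/2}$.

**(G3) Talagrand's comparison theorem.** Let $\eta$ be as in (G2). Let $\zeta$ be a continuous process with $\mathbb Ee^{t(\zeta_x-\zeta_{x'})}\le\exp(t^2\mathbb E|\eta_x-\eta_{x'}|^2/2)$ for all $t,x,x'$. Then $\mathbb E\sup_{x,x'}|\zeta_x-\zeta_{x'}|\le c\,\mathbb E\sup\eta<\infty$, with $c$ absolute.

**(G4) Itô–Nisio theorem and contraction principle.** The spherical harmonic expansion of a continuous centred isotropic Gaussian field on $\mathbb S^d$ converges uniformly almost surely. If $v$ is admissible and $0\le v'\le v$, then $v'$ is admissible.

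**(G5) Kolmogorov's criterion.** Let $\zeta$ be a centred Hilbert-valued Gaussian process on a sphere or a product of spheres. Suppose $\mathbb E\|\zeta_x-\zeta_{x'}\|^2\le L^2|x-x'|^{2a}$, with $0<a\le1$. Then $\zeta$ has a continuous version. For $0<\varepsilon<a$, its Hölder constant of order $a-\varepsilon$ has mean at most $cL$, where $c$ depends only on $a$, $\varepsilon$ and the index space.

### 7.2. Proofs of the results in Section 3

The first lemma adapts the argument of Schechtman (2006).

**Lemma 7.1.** *Let $Z\in\mathcal G$. Let $F_1\le F_2\le\cdots$ be continuous real functions on $C(\mathbb S^d)$ such that*
$$|F_n(f+g)-F_n(f)|\le L\|g\|_A,\qquad f\in C(\mathbb S^d),\ g\in A,$$
*with $L$ independent of $n$. Then*
$$\mathbb E\sup_{x,x'}|F_n(Z_x)-F_n(Z_{x'})|\le cL\,\mathbb E\sup_xZ(x,y_0).\tag{7.1}$$
*Moreover, almost surely $\sup_nF_n(Z_x)$ is finite for all $x$ or for no $x$.*

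*Proof.* We may take $L=1$. Fix $x,x'$, and put
$$Z^\pm:=\tfrac12(Z_x\pm Z_{x'}),\qquad \varrho^2:=\mathbb E|Z(x,y_0)-Z(x',y_0)|^2.$$
By (2.2), $\mathbb EZ^+(y)Z^-(y')=0$ for all $y,y'$, so $Z^+$ and $Z^-$ are independent. The field $Z^-$ is isotropic, and its spectrum $\tau$ satisfies $\sum_\ell\tau_\ell=\varrho^2/4$. Its partial sums are
$$T_N\xi:=\sum_{\ell\le N}\sqrt{\tau_\ell/D_\ell}\,\sum_i\xi_{\ell,i}S_{\ell,i},$$
where the $\xi_{\ell,i}$ are independent standard Gaussians, independent of $Z^+$. The Cauchy–Schwarz inequality gives
$$\|T_N\xi\|_A=\sum_{\ell\le N}\sqrt{\tau_\ell}\,\Big(\sum_i\xi_{\ell,i}^2\Big)^{1/2}\le\frac\varrho2\,\Big(\sum_{\ell\le N}\sum_i\xi_{\ell,i}^2\Big)^{1/2}.$$

Conditionally on $Z^+$, the function $\xi\mapsto F_n(Z^++T_N\xi)-F_n(Z^+-T_N\xi)$ is therefore $\varrho$-Lipschitz. It is also odd, so it has mean zero. We apply (G1) and let $N\to\infty$, using (G4) and Fatou's lemma. This gives
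$$\mathbb E\exp\big(t(F_n(Z_x)-F_n(Z_{x'}))\big)\le e^{t^2\varrho^2/2}.$$
Now (G3), with $\eta_x=Z(x,y_0)$, proves (7.1).

By Fatou's lemma, the suprema on the left of (7.1) have almost surely a finite lower limit $M$ as $n\to\infty$. Since $F_n$ increases, $\sup_nF_n(Z_x)\le\sup_nF_n(Z_{x'})+M$ for all $x,x'$. □

The second lemma provides fields of very small variance that nearly fill the unit ball over every small cap. Their suprema are bounded independently of the dimension of the ball.

**Lemma 7.2.** *There is a constant $C_m$ with the following property. For all $n\in\mathbb N$ and $\eta\in(0,1)$ there is a continuous random map $V:\mathbb S^m\to\mathbb R^n$ such that:*

(i) *its coordinates are independent copies of a centred isotropic Gaussian field with variance $\epsilon^2\le\eta^2$;*

(ii) *$\mathbb E\sup_x|V(x)|\le C_m$;*

(iii) *with probability at least $1-\eta$, for all $x\in\mathbb S^m$ and $|z|\le1$ there is $x'$ with $|x'-x|<\eta$ and $|V(x')-z|<\eta$.*

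*Proof.* Let $\psi$ be a smooth real radial function on $\mathbb R^{m+1}$, supported in the ball of radius $1/2$, with $\int\psi^2=1$. Then $R:=\psi*\psi$ is radial and positive definite, vanishes for $|z|\ge1$, and satisfies $0\le1-R(z)\le c|z|^2$. Give each coordinate of $V$ the covariance
$$\epsilon^2R\big((x-x')/h\big),\qquad h:=e^{-1/\epsilon^2},$$
where $\epsilon\le\min(\eta,n^{-1/2})$ will be chosen small. Then (i) holds.

Let $\mathcal N$ be a $1/2$-net of the unit sphere of $\mathbb R^n$ with at most $5^n$ points. Then $|V(x)|\le2\max_{e\in\mathcal N}\langle V(x),e\rangle$. The canonical metric of $\langle V(x),e\rangle$ on $\mathbb S^m\times\mathcal N$ has diameter at most $2\epsilon$, and $N(\epsilon t)\le5^n(c/(ht))^m$ for $0<t\le2$. By (G2),
$$\mathbb E\sup_x|V(x)|\le c\,\epsilon\big(1+\sqrt n+\sqrt{\log(1/h)}\big)\le3c,$$
with $c$ depending only on $m$. This is (ii).

For (iii), fix finite $\eta/2$-nets of $\mathbb S^m$ and of the unit ball of $\mathbb R^n$, and let $(x,z)$ be a pair of net points. In this paragraph constants may depend on $m,n,\eta$, but not on $\epsilon$. The ball $B(z,\eta/2)$ contains a ball of radius $\eta/4$ lying in the unit ball. There the density of $V(x')$ is at least $(2\pi\epsilon^2)^{-n/2}h^{1/2}$. Hence
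$$\mathbb P(|V(x')-z|<\eta/2)\ge c\,h^{1/2}\qquad\text{for every }x'.$$
For small $h$, the open cap of radius $\eta/2$ about $x$ contains at least $c/h$ points at mutual distances at least $h$. The values of $V$ at these points are independent, so they all miss $B(z,\eta/2)$ with probability at most $\exp(-ch^{-1/2})$. A union bound over the pairs of net points proves (iii) for small $\epsilon$. □

*Proof of Theorem 3.3.* Choose integers $n_1<n_2<\cdots$ with $\sum_{\ell\ge n_j}w_\ell\le4^{-j}$, and let $I_j:=[n_j,n_{j+1})$. Give $\mathcal V_j:=\bigoplus_{\ell\in I_j}\mathcal H_\ell$ the norm $\|\cdot\|_w$. We identify it with $\mathbb R^{N_j}$ through the orthonormal basis $\sqrt{w_\ell/D_\ell}\,S_{\ell,i}$. For a suitable $\delta_j>0$ and all $f\in\mathcal V_j$,
$$\|f\|_\infty\le2^{-j}\|f\|_w,\qquad\|f\|_{H^j}\le2^{-j}\delta_j^{-1}\|f\|_w.\tag{7.2}$$
The first bound follows from the Cauchy–Schwarz inequality and the second from finite dimensionality.

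We construct independent maps $V_j:\mathbb S^m\to\mathcal V_j$ and deterministic radii $r_j$ recursively, starting from $r_0=1$. Take $V_j$ from Lemma 7.2, with $n=N_j$ and with $\eta=\eta_j$ so small that
$$\eta_j\le r_{j-1}/2,\qquad\eta_j\sqrt{N_j}\le\delta_j,\qquad\eta_j^2w_\ell\le v_\ell\quad(\ell\in I_j).$$
Since $V_j$ is uniformly continuous, we can then choose $0<r_j\le r_{j-1}/2$ such that, with probability at least $1-2^{-j}$,
$$|x-x'|\le r_j\quad\Longrightarrow\quad\|V_j(x)-V_j(x')\|_w\le\delta_j.\tag{7.3}$$

By (7.2) and Lemma 7.2(ii), the series $Y(x,y):=\sum_jV_j(x)(y)$ converges uniformly almost surely. By (2.1), $Y$ is isotropic. Its second marginal spectrum is $v'_\ell=\epsilon_j^2w_\ell\le v_\ell$ for $\ell\in I_j$, and $v'_\ell=0$ for $\ell<n_1$. By (G4), there is a continuous isotropic Gaussian field $W$ on $\mathbb S^d$, independent of $Y$, with spectrum $v-v'$. Then
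$$Z(x,y):=W(y)+Y(x,y)$$
belongs to $\mathcal G(v)$.

Since $\mathbb E\|V_j(x_0)\|_w\le\delta_j$, the bound (7.2) gives $\sum_j\mathbb E\|V_j(x_0)\|_{H^j}<\infty$. Thus $Y_{x_0}\in C^\infty$ almost surely. By the Borel–Cantelli lemma, almost surely both (7.3) and the event in Lemma 7.2(iii) hold for all large $j$. Fix an outcome with these properties.

Let $g\in A_w$, and let $g_j$ be its component in $\mathcal V_j$. Take any $J$ so large that both events hold and $\|g_j\|_w\le1$ for all $j\ge J$. Starting from an arbitrary point $x^{(J-1)}$, choose successively $x^{(j)}$ with
$$|x^{(j)}-x^{(j-1)}|<r_{j-1}/2,\qquad\|V_j(x^{(j)})-g_j\|_w<\delta_j .$$
These points converge to some $x$, and $|x-x^{(j)}|\le\sum_{i\ge j}r_i/2\le r_j$ for $j\ge J-1$. By (7.3) and (7.2),
$$\|V_j(x)-g_j\|_{H^j}\le2^{1-j},\qquad j\ge J.$$
Hence $Z_x-Z_{x_0}-g=(Y_x-g)-Y_{x_0}$ is smooth. The point $x$ lies within $r_{J-1}$ of an arbitrary starting point, and $J$ can be arbitrarily large, so such points are dense. □

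*Proof of Theorem 3.2.* Assume (i), and define
$$F_n(f):=\inf_{g\in X}\big(\|g\|_X+n\|f-g\|_\infty\big).$$
These seminorms increase with $n$, and $F_n(f)\le\min(\|f\|_X,n\|f\|_\infty)$. If $\sup_nF_n(f)=M<\infty$, there are $g_n$ with $\|g_n\|_X+n\|f-g_n\|_\infty\le M+1/n$. Lower semicontinuity then gives $\|f\|_X\le M$. Thus $\sup_nF_n=\|\cdot\|_X$.

The $F_n$ are continuous and pointwise bounded on the Banach space $A$. By the uniform boundedness principle,
$$F_n(g)\le\|g\|_X\le L\|g\|_A,\qquad g\in A,\tag{7.4}$$
for some $L$. Lemma 7.1 now gives (ii).

Clearly (ii) implies (iii). Finally, suppose that $f\in A\setminus X$. Choose $w$ with $f\in A_w$, and apply Theorem 3.3 with $v_\ell=2^{-\ell}$. Almost surely $Z_{x_0}\in C^\infty\subset X$, while some slice lies in $f+C^\infty$, which is disjoint from $X$. So (iii) fails. □

*Proof of Corollary 3.4.* By (7.4), the inclusion $A\subset H^{s,p}$ is equivalent to the inequality $\|\Lambda^sf\|_p\le c\|f\|_A$. Since $A$ is an $\ell^1$ sum of the spaces $\mathcal H_\ell$, this is equivalent to
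$$(\ell+1)^s\|f\|_p\le c\,(\ell+1)^{(d-1)/2}\|f\|_2,\qquad f\in\mathcal H_\ell,\ \ell\ge0.$$
The sharp estimates of Sogge (1986), which are elementary for $d=1$, state that
$$\sup_{0\ne f\in\mathcal H_\ell}\frac{\|f\|_p}{\|f\|_2}\sim(\ell+1)^{\sigma(p)},\qquad\sigma(p):=\max\Big\{\frac{d-1}2\Big(\frac12-\frac1p\Big),\ \frac{d-1}2-\frac dp\Big\}.$$
The condition is therefore $s\le(d-1)/2-\sigma(p)=\kappa(p)$. □

### 7.3. Proofs of the results in Section 4

*Proof of Theorem 4.1.* We begin with (iv). Suppose $\Sigma_v(s)<\infty$, and let $I$ be the set of indices where the second entry in (4.1) attains the minimum.

If $s\le(d-1)/2$, then $(\ell+1)^{2s}v_\ell\le cD_\ell v_\ell\le c\sqrt{D_\ell v_\ell}$ on $I$, because $D_\ell v_\ell$ is bounded there. So $\sum_\ell(\ell+1)^{2s}v_\ell<\infty$ and $s\le\nu$. This proves the first assertion of (iv).

If $s>d/2$, then
$$\sum_{\ell\notin I}\sqrt{D_\ell v_\ell}\le\Big(\sum_\ell D_\ell(\ell+1)^{-2s}\Big)^{1/2}\Sigma_v(s)^{1/2}<\infty,$$
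so $\sum_\ell\sqrt{D_\ell v_\ell}<\infty$. Conversely, this series bounds every $\Sigma_v(s)$. This proves the second assertion.

Next suppose that $\Sigma_v(s)=\infty$. The function
$$\phi_\ell(t):=\min\{(\ell+1)^{2s}t^2,\sqrt{D_\ell}\,t\},\qquad t\ge0,$$
is increasing and $2\sqrt{D_\ell}$-Lipschitz. So Lemma 7.1 applies, with $L=2$, to $F_n(f):=\sum_{\ell\le n}\phi_\ell(\|P_\ell f\|_2)$. We have $\phi_\ell(t/2)\ge\phi_\ell(t)/4$ and $\sum_\ell\phi_\ell(\sqrt{v_\ell})=\Sigma_v(s)=\infty$. By (2.3), $\sup_nF_n(Z_{x_0})=\infty$ almost surely. By Lemma 7.1, the same then holds simultaneously at every $x$. As $F_n\le\|\cdot\|_{H^s}^2$, no slice belongs to $H^s$.

This proves the first half of (i) and, taking rational $s>\nu_+$, the upper bound in (ii). The lower bound in (ii) follows from Corollary 3.4 with $p=2$ and Remark 2.1(b), applied to rational $s\in[0,\nu_-)$.

For the existence statements, let $s_\ell\ge0$ satisfy
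$$\sum_\ell\min\big\{(\ell+1)^{2s_\ell}v_\ell,\sqrt{D_\ell v_\ell}\big\}<\infty,\tag{7.5}$$
and now let $I$ be the set where the second entry in (7.5) attains the minimum. Choose a strictly positive summable $w$ with $w_\ell\ge\sqrt{D_\ell v_\ell}$ on $I$ and $w_{2^j}\ge j^{-2}$ for $j\ge1$. Take $Z$ from Theorem 3.3, and put
$$g_*:=-\sum_{\ell\in I}P_\ell Z_{x_0},\qquad f_*:=Z_{x_0}+g_*.$$
By (7.5),
$$\mathbb E\|g_*\|_w^2\le\sum_{\ell\in I}\sqrt{D_\ell v_\ell}<\infty,\qquad\mathbb E\sum_\ell(\ell+1)^{2s_\ell}\|P_\ell f_*\|_2^2<\infty.$$
Theorem 3.3 holds for all $g$ simultaneously, so it may be applied to $g_*+g$. Almost surely, for each $g\in A_w$, there is thus a dense set of $x$ with $Z_x\in f_*+g+C^\infty$. Taking $s_\ell\equiv s$ and $g=0$ completes (i).

For (iii), choose $t_n\to\nu_+$ with $\Sigma_v(t_n)<\infty$. Choose $\ell_1<\ell_2<\cdots$ such that the tail of $\Sigma_v(t_n)$ from $\ell_n$ on is at most $2^{-n}$. Set $s_\ell=t_n$ for $\ell_n\le\ell<\ell_{n+1}$, and $s_\ell=0$ for $\ell<\ell_1$. Then (7.5) holds and $\operatorname{reg}(f_*)\ge\nu_+$. By (ii), equality holds, so the value $\nu_+$ is attained on a dense set.

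If $\nu_-\le t<\nu_+$, then $t\ge(d-1)/2$ by (iv). The function
$$g_t:=\sum_{j\ge1}j^{-2}2^{-jt}S_{2^j,1}$$
satisfies $\|g_t\|_w^2\le c\sum_jj^{-2}$ and $\operatorname{reg}(g_t)=t$. Therefore $\operatorname{reg}(f_*+g_t)=t$, and this value is also attained on a dense set. □

*Proof of Corollary 4.2.* The sequence $v$ is admissible by (G5) and (7.6) below, applied on $\mathbb S^d$. We have $\sqrt{D_\ell v_\ell}\sim(\ell+1)^{d/2-1-\nu}$, which is summable exactly when $\nu>d/2$. If $\nu\le d/2$ and $s\ge\nu$, both entries in (4.1) are at least $c/(\ell+1)$, so $\nu_+=\nu$. □

### 7.4. Proofs of the results in Section 5

The function $G_k^m(\cos\vartheta)$ is an even trigonometric polynomial of degree $k$, bounded by $1$. Bernstein's inequality gives $1-G_k^m(\cos\vartheta)\le\min(2,k^2\vartheta^2/2)$. Hence
$$1-G_k^m(\langle x,x'\rangle)\le c\,(k|x-x'|)^{2a},\qquad0<a\le1.\tag{7.6}$$

#### 7.4.1. Proof of Theorem 5.1

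Let $0<t<t'<\nu$, $0<a<\alpha$ and $t/t'<\theta<1$. Since
$$(k+1)^{2a(1-\theta)}(\ell+1)^{2t'\theta}\le(k+1)^{2a}+(\ell+1)^{2t'},$$
there is $\delta\in(0,1]$ with $\sum_{k,\ell}b_{k,\ell}(\ell+1)^{2t}(1+k+\ell)^{2\delta}<\infty$.

Define $Z'(x,y):=\sum_\ell\Lambda^tP_\ell Z_x(y)$, with convergence in mean square. This is an isotropic Gaussian field with coefficients comparable to $b_{k,\ell}(\ell+1)^{2t}$. We use (7.6) on both spheres, together with $1-pq\le(1-p)+(1-q)$ for $p,q\le1$. This shows that $Z'$ is $\delta$-Hölder in mean square, as in Theorem 4.3 of Alegría et al. (2024). By (G5), we may take $Z'\in\mathcal G$.

For fixed $x$ and $\ell$, we have $P_\ell Z'_x=\Lambda^tP_\ell Z_x$ almost surely. Both sides are continuous in $x$. So, almost surely, $\Lambda^tZ_x=Z'_x$ is a continuous function for all $x$. Letting $t\uparrow\nu$ proves (i), which is trivial if $\nu=0$.

Now let $d\ge2$ and $p<\infty$, so that $\kappa(p)>0$. If $s<\nu+\kappa(p)$, take $t=\max(s-\kappa(p),0)$, with $Z'=Z$ when $t=0$. Then $Z_x\in H^{s,p}$ if and only if $Z'_x\in H^{s-t,p}$. Rigidity follows from Corollary 3.4 applied to $Z'$.

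If $s\ge\nu+\kappa(p)$, choose $s'\in(\nu,\nu+\kappa(p))$. As $\kappa(p)\le\kappa(2)$, the space $H^{s'}$ is rigid by the previous case. Almost surely it does not contain $Z_{x_0}$, so it contains no slice. Neither does its subspace $H^{s,p}$. □

#### 7.4.2. Proof of Theorem 5.2(i) and (iii)

Fix $s\in(\nu,\infty)$, $\theta\in(1,s/\nu)$ and $a\in(0,\alpha)$. Put $a':=\min(a,1)$ and fix $\varepsilon\in(0,a')$. Define
$$Q_j:=\sum_{2^j\le\ell<2^{j+1}}P_\ell,\qquad\sigma_j^2:=\sum_{2^j\le\ell<2^{j+1}}v_\ell .$$
As $\sigma_j\le c2^{-j\nu/2}$, every positive power of $\sigma_j$ is summable.

Choose $\nu'\in(\nu,s/\theta)$. By the definition of $\nu$, the set $\mathcal J:=\{j:\sigma_j\ge2^{-j\nu'}\}$ is infinite. From now on $j\in\mathcal J$. Since $\nu'\theta<s$, every $x\in E(s)$ satisfies
$$\|Q_jZ_x\|_2\le2^{-j\nu'\theta}\le\sigma_j^\theta\qquad\text{for all large }j.\tag{7.7}$$

By (7.6) and Hölder's inequality,
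$$\mathbb E\|Q_j(Z_x-Z_{x'})\|_2^2\le c|x-x'|^{2a'}\sum_k\sum_{2^j\le\ell<2^{j+1}}b_{k,\ell}k^{2a'}\le c|x-x'|^{2a'}\sigma_j^{2(1-a'/a)}.$$
By (G5), Markov's inequality and the Borel–Cantelli lemma, the map $x\mapsto Q_jZ_x$ has $(a'-\varepsilon)$-Hölder constant at most $\sigma_j^{1-a'/a-\varepsilon}$ for all large $j$, almost surely. Put
$$r_j:=\sigma_j^q,\qquad q:=\frac{\theta-1+a'/a+\varepsilon}{a'-\varepsilon}.$$
For large $j$, we then have $\|Q_j(Z_x-Z_{x'})\|_2\le\sigma_j^\theta$ whenever $|x-x'|\le r_j$.

Cover $\mathbb S^m$ by at most $cr_j^{-m}$ caps of radius $r_j$. Mark a cap if $\|Q_jZ_x\|_2\le2\sigma_j^\theta$ at its centre $x$. By (7.7), each point of $E(s)$ lies in a marked cap for all large $j$.

Since $d=1$, the variables $\|P_\ell Z_x\|_2^2$, $\ell\ge1$, are independent and exponential with means $v_\ell$. The exponential Markov inequality gives
$$\mathbb P\big(\|Q_jZ_x\|_2^2\le z\big)\le e\prod_{2^j\le\ell<2^{j+1}}(1+v_\ell/z)^{-1}\le ez/\sigma_j^2.\tag{7.8}$$
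With $z=4\sigma_j^{2\theta}$, the number $M_j$ of marked caps therefore satisfies
$$\mathbb EM_j\le c\,r_j^{\gamma'-m},\qquad\gamma':=2(\theta-1)/q.$$
So $\sum_jM_jr_j^t<\infty$ almost surely, for each $t\ge0$ with $t>m-\gamma'$. If $\gamma'\le m$, this gives $\dim_HE(s)\le m-\gamma'$. If $\gamma'>m$, we take $t=0$ and conclude that $E(s)$ is empty.

As $\theta\to s/\nu$, $a\to\alpha$ and $\varepsilon\to0$, we have $\gamma'\to\gamma(s)$. This proves (i) for rational $s$. The sets $E(s)$ decrease and $\gamma$ is continuous on $(\nu,\infty]$, so (i) follows for all $s$ simultaneously.

Under the hypothesis of (iii), $v_\ell\ge c2^{-j}\sigma_j^2$ throughout the $j$th block. Fix $K\in\mathbb N$. For $2^j\ge K$, the product in (7.8) is at most
$$\big(1+c2^{-j}\sigma_j^{2-2\theta}\big)^{-2^j}\le\big(1+c\sigma_j^{2-2\theta}/K\big)^{-K}\le c_K\,\sigma_j^{2K(\theta-1)}.$$
We may thus replace $\gamma'$ by $K\gamma'$, which exceeds $m$ for large $K$. Every $E(s)$ is then empty, and Theorem 5.1(i) completes the proof. □

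#### 7.4.3. Proof of Theorem 5.2(ii)

*Step 1: the field.* Let $\alpha_j:=\alpha$ if $\alpha<\infty$, and $\alpha_j:=j$ otherwise. Put
$$n_j:=2^{2^{j^2}},\qquad\sigma_j:=n_j^{-\nu},\qquad h_j:=\sigma_j^{1/\alpha_j}.$$
Let $\xi_{j,1},\xi_{j,2}$, $j\ge1$, be independent continuous centred Gaussian fields on $\mathbb S^m$ with covariances
$$R_j(x,x'):=\exp\big(-(|x-x'|/h_j)^{2\beta}\big).$$
Let $U$ be an independent continuous isotropic Gaussian field on $\mathbb S^m$ with spectrum $(k+1)^{-1-2\alpha}$, or $U=0$ if $\alpha=\infty$. Viewing $y$ as an angle, set
$$Z(x,y):=U(x)+\sum_{j\ge1}\sigma_j\big(\xi_{j,1}(x)\cos n_jy+\xi_{j,2}(x)\sin n_jy\big).$$
By (G2), $\mathbb E\sup|\xi_{j,i}|\le c\sqrt{1+\log(1/h_j)}$. So the series converges uniformly almost surely, and $Z\in\mathcal G$. Its second marginal exponent is $\nu$.

To compute the first exponent, let $\omega$ be a random vector in $\mathbb R^{m+1}$ with characteristic function $e^{-|z|^{2\beta}}$. It is Gaussian if $\alpha\ge1$ and $2\alpha$-stable otherwise. In both cases $\mathbb E|\omega|^{2a}<\infty$ for $0<a<\alpha$. With $e_z(x):=e^{i\langle z,x\rangle}$, we have
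$$R_j(x,x')=\mathbb E\,e_{\omega/h_j}(x)\overline{e_{\omega/h_j}(x')}.$$
Moreover, $\|e_z\|_{H^a(\mathbb S^m)}\le c(1+|z|)^a$. This follows by differentiation when $a$ is an even integer, and then by Hölder's inequality in general. The spectrum $(u_{j,k})_k$ of $R_j$ therefore satisfies
$$\sum_k(k+1)^{2a}u_{j,k}=\mathbb E\|e_{\omega/h_j}\|^2_{H^a(\mathbb S^m)}\le c\,h_j^{-2a}.$$
Since $\sum_j\sigma_j^2h_j^{-2a}<\infty$ for $a<\alpha$, the first marginal exponent is at least $\alpha$. The term $U$ makes it exactly $\alpha$.

*Step 2: points where the slice is smoother.* Fix $s$ with $\gamma:=\gamma(s)\le m$. Define $t_j$, $r_j$ and $\delta_j$ by
$$\frac1{t_j}:=1-\frac\gamma{2\beta}+\frac1{j^2},\qquad r_j:=h_j^{t_j},\qquad\delta_j:=(r_j/h_j)^\beta .$$
Since $0<\gamma\le2\beta$, there is $J$ such that $1+c\le t_j\le j^2$ and $\gamma>\beta/j^2$ for $j\ge J$. In particular, $\delta_j\le1$ for $j\ge J$, and $\sum_{j\ge J}\delta_j^2<\infty$. Write $\xi_j=(\xi_{j,1},\xi_{j,2})$, and consider the independent compact sets
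$$\Gamma_j:=\{x:|\xi_j(x)|\le\delta_j\}.$$
We have $\sigma_j\delta_j=n_j^{-s_j}$, where $s_j=\nu(1+\beta(t_j-1)/\alpha_j)$. If $\alpha$ and $s$ are finite, then $s_j\to s$. Otherwise $t_j=j^2$ and $s_j\to\infty$. In either case, a point that lies in $\Gamma_j$ for all large $j$ belongs to $E(s)$.

*Step 3: two-point estimates.* For every $x$,
$$p_j:=\mathbb P(x\in\Gamma_j)=1-e^{-\delta_j^2/2}\ge\tfrac12\delta_j^2e^{-\delta_j^2/2}.$$
Let $\rho:=|x-x'|>0$. The joint density of $(\xi_j(x),\xi_j(x'))$ is at most $(2\pi)^{-2}(1-R_j^2)^{-1}$, and $(1-R_j^2)^{-1}\le1+(h_j/\rho)^{2\beta}$. We use this for $\rho\ge r_j$, and the trivial bound $\mathbb P(x,x'\in\Gamma_j)\le p_j$ for $\rho<r_j$. This gives
$$\frac{\mathbb P(x,x'\in\Gamma_j)}{p_j^2}\le e^{\delta_j^2}\big(1+q_j(\rho)\big),\qquad q_j(\rho):=2\Big(\frac{h_j}{\max(r_j,\rho)}\Big)^{2\beta}.\tag{7.9}$$
Note that $1+q_j\le3\delta_j^{-2}$. With $\gamma_j:=\gamma-\beta/j^2\in(0,2\beta)$, we have
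$$\max(r_j,\rho)^{2\beta}\ge r_j^{2\beta-\gamma_j}\rho^{\gamma_j},\qquad h_j^{2\beta}=r_j^{2\beta-\gamma+2\beta/j^2}.$$
Hence $q_j(\rho)\le2r_j^{\beta/j^2}\rho^{-\gamma_j}$, and
$$\iint q_j(|x-x'|)\,|x-x'|^{\gamma-m}\,dx\,dx'\le c\,j^2r_j^{\beta/j^2}.\tag{7.10}$$

*Step 4: a measure of finite energy.* Fix a closed cap $B$ with measure $|B|>0$. For $n\ge J$, define
$$d\mu_n:=\frac{\mathbf 1_B}{|B|}\prod_{j=J}^n\frac{\mathbf 1_{\Gamma_j}}{p_j}\,dx,\qquad \mathcal I(\mu):=\iint|x-x'|^{\gamma-m}\,d\mu(x)\,d\mu(x').$$
When $\gamma=m$, the kernel is identically $1$. We have $\mathbb E\mu_n(B)=1$. Using the identity $\prod_j(1+q_j)=1+\sum_jq_j\prod_{i<j}(1+q_i)$ with (7.9) and (7.10), we obtain
$$\mathbb E\,\mathcal I(\mu_n)\le c+c\sum_{j\ge J}j^2r_j^{\beta/j^2}\prod_{J\le i<j}3\delta_i^{-2}.$$
This series converges, because
$$r_j^{\beta/j^2}\le\exp\big(-cj^{-3}2^{j^2}\big),\qquad\prod_{J\le i<j}3\delta_i^{-2}\le\exp\big(cj^32^{(j-1)^2}\big).$$

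Also $\mu_n(B)^2\le2^m\mathcal I(\mu_n)$. By the Paley–Zygmund and Markov inequalities, there are $p_*>0$ and $M<\infty$ such that
$$\mathbb P\big(\mu_n(B)\ge1/2,\ \mathcal I(\mu_n)\le M\big)\ge p_*\qquad\text{for all }n\geq J.$$
With probability at least $p_*$, this event occurs for infinitely many $n$. Normalize the corresponding measures and take a weak limit along a subsequence. Since the energy is lower semicontinuous, the limit is a probability measure on $B\cap\bigcap_{j\ge J}\Gamma_j$ with energy at most $4M$.

Consider the event that $B\cap\bigcap_{j\ge J'}\Gamma_j$ carries a probability measure of finite energy for some $J'$. It is measurable, since for each $J'$ the least energy is a lower semicontinuous function of $(\xi_j)_j$. It is a tail event of an independent sequence, and it has positive probability, so it has probability one. By Step 2 and Frostman's energy criterion, $E(s)\cap B$ is almost surely non-empty and has dimension at least $m-\gamma(s)$. Letting $B$ range over a countable base of caps shows that $E(s)$ is dense.

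Finally, $\{s:\gamma(s)\le m\}$ is either empty or an interval $(\nu,s^*]$. We apply the above to $s^*$ and to the rational points of this interval. Monotonicity of $E(s)$ and continuity of $\gamma$ extend the conclusion to all its points. Part (i) supplies the matching upper bound. □
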